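\documentclass[journal,a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathfrak{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{On the Independence-Number Bound for Function-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function-correcting code appends $r$ parity symbols to a message in $\F_q^k$ so that the value of a given function $f$ can be recovered after $t$ substitution errors. Premlal and Rajan showed that $r\ge k-\log_q\alpha$, where $\alpha$ is the independence number of a graph on the messages determined by $f$ and $t$. Their proof passes through two graphs on $q^{k+r}$ vertices and an inequality for Cartesian products. We prove the same bound, for all $f$, $q$, $k$ and $t$, by one application of the pigeonhole principle: messages with a common parity vector form an independent set. The argument also gives $r\ge\log_q\chi$, where $\chi$ is the chromatic number of the same graph. For fixed $q$ and $t$ and large $\chi$, this is within $O(\log\log\chi)$ of the optimal redundancy. We also give short derivations of two of their results on linear functions.
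\end{abstract}

\section{Introduction}
\label{sec:intro}
A receiver at the end of a noisy channel does not always need the whole message. It may need only the value of some function of the message, and a sender who knows this function can often protect that value with fewer parity symbols than an error correcting code (ECC) would use. Systematic encodings designed for this purpose are called function-correcting codes (FCCs). They were introduced by Lenz, Bitar, Wachter-Zeh and Yaakobi \cite{FCC}.

In \cite{FCC}, FCCs are related to irregular-distance codes and to independent sets of a graph whose vertices are all possible codewords. Later work treats symbol-pair read channels \cite{XLC}, Hamming weight functions \cite{GXZZ}, general finite fields \cite{LyS}, locally bounded functions \cite{RRHH}, partitions of the message space \cite{FCPC} and linear encodings \cite{Ho}. Premlal and Rajan \cite{PR} used the graph of \cite{FCC} to obtain their main result, \cite[Theorem~6]{PR}: for any function $f$ on $\F_q^k$, an FCC correcting $t$ errors has redundancy
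\begin{equation}
\label{eq:main}
r\ge k-\log_q\alpha(\G_f(t,k,0)).
\end{equation}
Here $\alpha$ denotes the independence number, and $\G_f(t,k,0)$ connects two messages when they have different function values and are at distance at most $2t$. The proof in \cite{PR}, which is the only one we know in the literature, compares the graph on all possible codewords with a Cartesian product and then invokes an inequality of Vizing \cite{Vizing}.

In this paper, we prove (\ref{eq:main}) directly from the definition of an FCC, by sorting the messages according to their parity vectors. The counting idea is classical. It underlies both Vizing's inequality and the shortening bound for ECCs \cite[Sec.~2.1]{HP}. The view of an encoder as a graph colouring is due to Witsenhausen \cite{Wit}, and the corresponding graph for computing a function appears in Orlitsky and Roche \cite{OR}. Colourings have been used to construct FCCs in \cite{RRHH}. Our contribution is to apply the count to the parity map itself, which removes all the intermediate steps of the earlier proof and gives a stronger conclusion.

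\subsection{Contributions and Organisation}
Section~\ref{sec:prelim} contains the definitions. The results are as follows.
\begin{itemize}
\item We prove (\ref{eq:main}) for every function and all parameters, with no auxiliary graph, lemma or cited result (Section~\ref{sub:main}: Theorem~\ref{thm:main}). The same count gives the bound of \cite{PR} for ECCs, systematic or not (Section~\ref{sub:ecc}: Corollary~\ref{cor:ecc}).

\item We compare the two proofs and show that the new one gives $r\ge\log_q\chi$, where $\chi$ is the chromatic number of $\G_f(t,k,0)$. For fixed $q$ and $t$, this determines the optimal redundancy up to $O(\log\log\chi)$ as $\chi\to\infty$, and it can exceed (\ref{eq:main}) by an arbitrarily large amount (Section~\ref{sub:comp}: Theorem~\ref{thm:chi}, Example~\ref{ex:gap}).

\item For linear functions, we rederive two further results of \cite{PR}. The first is the diagonalisation of the adjacency matrix by a tensor power of the DFT matrix whose order is the characteristic of $\F_q$. The second is the optimality of coset-wise coding when the $l\times k$ matrix of the function has rank $l$ and exactly $l$ distinct non-zero columns (Section~\ref{sec:linear}).
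\end{itemize}

\subsection{Notations}
Throughout, $q$ is a prime power, $k$ and $t$ are positive integers, and $r$ is a non-negative integer. We write $d_H$ for Hamming distance, $w_H$ for Hamming weight, $\mathbf{e}_i$ for the $i$th unit vector and $(\bu,\bz)$ for the concatenation of $\bu$ and $\bz$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Graphs}
All graphs are finite and simple. A set of vertices is independent if no two of them are connected, and $\alpha(\G)$ is the largest size of such a set in $\G$. A proper colouring gives different colours to connected vertices, and $\chi(\G)$ is the least number of colours in a proper colouring.

\subsection{Classical Error Correcting Codes}
An $(n,M,d)_q$ code is a set of $M$ vectors in $\F_q^n$ with pairwise distances at least $d$. We write $A_q(n,d)$ for the largest possible $M$, and $N_q(M,d)$ for the smallest possible $n$, when the other parameters are given.

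\subsection{Function-Correcting Codes}
Let $f$ be any function with domain $\F_q^k$.

\begin{defn}[\cite{FCC}]
\label{def:fcc}
An encoding $\E(\bu)=(\bu,\bp(\bu))$, with parity map $\bp:\F_q^k\to\F_q^r$, is an $(f,t)$-FCC of redundancy $r$ if
\[
f(\bu)\ne f(\bv)\ \Longrightarrow\ d_H(\E(\bu),\E(\bv))\ge 2t+1 .
\]
The least redundancy of an $(f,t)$-FCC is denoted by $r_f(k,t)$.
\end{defn}

\begin{defn}[\cite{FCC,PR}]
\label{def:graph}
The graph $\G_f(t,k,0)$ has vertex set $\F_q^k$. Two messages $\bu,\bv$ are connected exactly when $f(\bu)\ne f(\bv)$ and $d_H(\bu,\bv)\le 2t$.
\end{defn}

This is the case $r=0$ of the graph $\G_f(t,k,r)$ on $\F_q^k\times\F_q^r$. In that graph, distinct vertices $(\bu,\bz)$ and $(\bv,\bz')$ are connected if $\bu=\bv$, or if $f(\bu)\ne f(\bv)$ and the two vertices are at distance at most $2t$. The proof of Theorem~\ref{thm:main} does not use this larger graph.

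\section{A Lower Bound on Redundancy}

\subsection{Lower Bound on the Redundancy of FCCs}
\label{sub:main}
The following is \cite[Theorem~6]{PR}, with the base of the logarithm made explicit.

\begin{thm}
\label{thm:main}
Let $f$ be any function on $\F_q^k$. If an $(f,t)$-FCC of redundancy $r$ exists, then
\[
r\ge k-\log_q\alpha(\G_f(t,k,0)).
\]
\end{thm}

\begin{IEEEproof}
There are $q^k$ messages and $q^r$ possible parity vectors, so some set $I$ of at least $q^{k-r}$ messages shares one parity vector. If $\bu,\bv\in I$ and $f(\bu)\ne f(\bv)$, then
\begin{equation}
\label{eq:key}
d_H(\bu,\bv)=d_H(\E(\bu),\E(\bv))\ge 2t+1 .
\end{equation}
Hence $I$ is independent in $\G_f(t,k,0)$, and $\alpha(\G_f(t,k,0))\ge q^{k-r}$.
\end{IEEEproof}

\begin{exmp}
Let $f$ be the identity on $\F_2^4$ and let $t=1$. The $[7,4,3]$ Hamming code has the parity map
\[
\bp(\bu)=(u_1+u_2+u_4,\ u_1+u_3+u_4,\ u_2+u_3+u_4),
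\]
which sorts the messages into the eight pairs $\{\bu,\bu+1110\}$. Each pair is independent. No three messages are independent, since the pairwise distances of three binary vectors of length $4$ sum to at most $8$. So $\alpha(\G_f(1,4,0))=2$, and Theorem~\ref{thm:main} holds with equality.
\end{exmp}

\subsection{Lower Bound on the Redundancy of Systematic ECCs}
\label{sub:ecc}
When $f$ is a bijection, an $(f,t)$-FCC is a systematic ECC, and $\alpha(\G_f(t,k,0))=A_q(k,2t+1)$. The resulting bound is \cite[Corollary~2]{PR}. Repeating the count shows that the code need not be systematic and its distance need not be odd.

\begin{corollary}
\label{cor:ecc}
Every $(k+r,q^k,d)_q$ code with $d\ge1$ satisfies $r\ge k-\log_q A_q(k,d)$.
\end{corollary}

\begin{IEEEproof}
At least $q^{k-r}$ codewords have the same last $r$ symbols. Their first $k$ symbols are at pairwise distances at least $d$, so $A_q(k,d)\ge q^{k-r}$.
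\end{IEEEproof}

\begin{rem}
This is the usual proof of the shortening bound $A_q(k+r,d)\le q^rA_q(k,d)$ \cite[Sec.~2.1]{HP}. Thus Theorem~\ref{thm:main} is the shortening bound extended to arbitrary functions.
\end{rem}

\subsection{Comparison with the Cartesian Product Proof}
\label{sub:comp}
The proof in \cite{PR} has three steps.
\begin{enumerate}
\item The FCC is recast, following \cite{FCC}, as an independent set of size $q^k$ in $\G_f(t,k,r)$.
\item The Cartesian product of $\G_f(t,k,0)$ with the complete graph on $\F_q^r$ is formed. Each of its two kinds of edges is shown to be an edge of $\G_f(t,k,r)$, and the two independence numbers are compared.
\item The independence number of the product is bounded by the inequality of \cite{Vizing},
\[
\alpha(\G\,\square\,\mathcal{H})\le
\min\{|V(\G)|\,\alpha(\mathcal{H}),\ |V(\mathcal{H})|\,\alpha(\G)\},
\]
where $V(\cdot)$ is the vertex set.
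\end{enumerate}
The proof of Theorem~\ref{thm:main} replaces these steps by the single line (\ref{eq:key}) and a count of messages. Moreover, (\ref{eq:key}) applies to every parity class, and not only to the largest one. In other words, the parity map is a proper colouring of $\G_f(t,k,0)$.

This is Witsenhausen's observation \cite{Wit} for a receiver that obtains the parity vector without error and the message with at most $t$ errors. Combining it with the construction of \cite[Theorem~7]{RRHH}, applied to an optimal colouring, gives bounds in both directions.

\begin{thm}
\label{thm:chi}
Let $f$ be any function on $\F_q^k$, and let $\alpha$ and $\chi$ be the independence and chromatic numbers of $\G_f(t,k,0)$. Then
\begin{equation}
\label{eq:chain}
k-\log_q\alpha\le\log_q\chi\le r_f(k,t)\le N_q(\chi,2t).
\end{equation}
For fixed $q$ and $t$, as $\chi\to\infty$,
\[
r_f(k,t)=\log_q\chi+O(\log\log\chi),
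\]
uniformly in $k$ and $f$.
\end{thm}

\begin{IEEEproof}
Colour classes are independent, so $q^k\le\chi\alpha$. By (\ref{eq:key}), the parity map of an FCC is a proper colouring with at most $q^r$ colours, so $\chi\le q^r$.

For the last inequality in (\ref{eq:chain}), colour the graph properly with the $\chi$ words of a shortest code of distance at least $2t$, and append to each message its colour. Let $f(\bu)\ne f(\bv)$. If $\bu$ and $\bv$ are not connected, then $d_H(\bu,\bv)\ge2t+1$. If they are connected, then the messages differ in at least one position and their colours differ in at least $2t$. So this encoding is an $(f,t)$-FCC.

Finally, we estimate $N_q(\chi,2t)$ by Gilbert's argument \cite{Gil}. A ball of radius $2t-1$ in $\F_q^n$ has at most $(qn)^{2t-1}$ elements, since each is reached from the centre by choosing a position and a symbol $2t-1$ times. The balls of this radius around a maximal code of distance at least $2t$ cover $\F_q^n$, so that code has at least $q^n/(qn)^{2t-1}$ words. Put $L=\log_q\chi$ and
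\[
n=\lceil L+(2t-1)\log_q(2qL)\rceil .
\]
For large $L$ we have $n\le2L$, so the code has at least $q^n/(2qL)^{2t-1}\ge\chi$ words. Hence $N_q(\chi,2t)\le n$.
\end{IEEEproof}

\begin{exmp}
\label{ex:gap}
Let $B$ be the set of messages of weight at most $t$. Put $f(\bu)=\bu$ on $B$, and let $f$ take one further value on all other messages. Any two messages in $B$ are connected, so $\chi\ge|B|\ge\binom{k}{t}$. The complement of $B$ is independent, so $\alpha\ge q^k-|B|$. For fixed $q$ and $t$ and $k\to\infty$, the bound $k-\log_q\alpha$ therefore tends to $0$, while $\log_q\chi\ge t\log_q k-O(1)$.
\end{exmp}

\section{Linear-Function Correcting Codes}
\label{sec:linear}
This section is independent of the preceding one. Let $f(\bu)=\mathbf{F}\bu$, where $\mathbf{F}\in\F_q^{l\times k}$ has rank $l$.

\subsection{Structure of $\G_f(t,k,r)$ for linear functions}
In \cite[Theorems~7 and~8]{PR}, the adjacency matrix $\mathbf{G}$ of $\G_f(t,k,r)$ is shown to be recursively block circulant and is then diagonalised by induction. Both facts follow from the standard treatment of Cayley graphs of abelian groups (see \cite{Babai}).

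Write $q=p^m$ with $p$ prime, and put $N=m(k+r)$. As in the proof in \cite{PR}, we expand each symbol over $\F_p$ and index $\mathbf{G}$ by $\F_p^N$ in lexicographic order. Let $\omega=e^{2\pi i/p}$, and let $\mathbf{W}_p=(\omega^{ab})_{a,b\in\F_p}$ be the DFT matrix.

\begin{prop}
\label{prop:spec}
For $0\le j<N$, fix the first $j$ digits of the row index and the first $j$ digits of the column index. The resulting submatrix of $\mathbf{G}$ is a $p\times p$ circulant array of blocks. Moreover, $\mathbf{W}_p^{\otimes N}$ diagonalises $\mathbf{G}$.
\end{prop}

\begin{IEEEproof}
Let $S$ be the set of neighbours of $\mathbf{0}$. Since $f$ is linear, each condition defining an edge between $\bx$ and $\by$ depends only on $\bx-\by$. So $[\mathbf{G}]_{\bx,\by}=1$ exactly when $\bx-\by\in S$. Adding $1$ to digit $j+1$ of both indices preserves $\bx-\by$, which is the first claim. The columns of the invertible matrix $\mathbf{W}_p^{\otimes N}$ are the vectors $\psi_{\mathbf{a}}(\bx)=\omega^{\mathbf{a}\cdot\bx}$ with $\mathbf{a}\in\F_p^N$, and
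\[
(\mathbf{G}\psi_{\mathbf{a}})(\bx)
=\sum_{\mathbf{s}\in S}\psi_{\mathbf{a}}(\bx-\mathbf{s})
=\Big(\sum_{\mathbf{s}\in S}\omega^{-\mathbf{a}\cdot\mathbf{s}}\Big)\psi_{\mathbf{a}}(\bx).
\]
So each column is an eigenvector.
\end{IEEEproof}

\subsection{Optimality of coset-wise coding}
An FCC is coset-wise if its parity map is constant on each coset of $\ker f$. The next statement combines \cite[Theorem~10]{PR} with the coding scheme that follows it there. Related results appear in \cite{FCPC} and \cite[Theorem~4.11]{Ho}.

\begin{prop}
\label{prop:coset}
Suppose that $\mathbf{F}$ has rank $l$ and exactly $l$ distinct non-zero columns. Then there are coset representatives such that the distance between any two cosets of $\ker f$ equals the distance between their representatives. Moreover, $r_f(k,t)$ is the least $r$ for which a systematic $(l+r,q^l,2t+1)_q$ code exists, and a coset-wise FCC attains it.
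\end{prop}

\begin{IEEEproof}
The distinct non-zero columns form a basis of $\F_q^l$. Row operations do not change the cosets, so after reordering the message symbols we may assume that $\mathbf{F}$ begins with the identity matrix and that every column is zero or a unit vector. Then $w_H(\mathbf{F}\bu)\le w_H(\bu)$, and so
\begin{equation}
\label{eq:contract}
d_H(\bu,\bv)\ge d_H(\mathbf{F}\bu,\mathbf{F}\bv).
\end{equation}
The messages $(\by,\mathbf{0})$ with $\by\in\F_q^l$ satisfy $f(\by,\mathbf{0})=\by$ and give equality in (\ref{eq:contract}). They are the required representatives.

Restricting an $(f,t)$-FCC to these messages and deleting the $k-l$ zero symbols gives a systematic $(l+r,q^l,2t+1)_q$ code. Conversely, if $\by\mapsto(\by,\bp(\by))$ is such a code, then (\ref{eq:contract}) shows that $\bu\mapsto(\bu,\bp(\mathbf{F}\bu))$ is a coset-wise $(f,t)$-FCC.
\end{IEEEproof}

\section{Discussion}
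We proved the lower bound of \cite{PR} by observing that messages with a common parity vector form an independent set of $\G_f(t,k,0)$. The same observation gives the bound $r\ge\log_q\chi$, which is asymptotically tight for fixed $q$ and $t$ as $\chi\to\infty$.

Both bounds use only that connected messages have different parity vectors, and they ignore how far apart those vectors must be. They can therefore be weak when $t$ is large. For example, a function with two values has $\chi=2$ but needs at least $2t$ parity symbols \cite{FCC}. It would be interesting to determine, for fixed $q$ and $t$, how large the difference $r_f(k,t)-\log_q\chi$ can be.

\end{document}
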